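# Doubly Exponential Resolution of Generic Evolutionary Trees When the Distribution of Substitution Rates Is Unknown

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Tree reconstruction can be inconsistent when it ignores the variation of substitution rates across characters. If instead the distribution of rates is left unrestricted, different trees can produce exactly the same data. Here we determine how large this ambiguity is. Consider symmetric binary characters, not all invariable, on a tree with a large number $n$ of taxa. Suppose that the branch lengths are bounded, and that the terminal lengths are generic and bounded away from zero. Then the distribution of the data fixes the length of every split, up to a common scale, to within $\exp(-2^{\,n-O(\log^2 n)})$. Nothing is assumed about the competing tree or its rates. The bound is nearly exact: if the true rates have a density bounded below on some interval, every tree within $\exp(-O(n2^n))$ of the true one fits perfectly. For the topology, a doubly exponential bound also holds under every reversible model with positive substitution rates, provided the tree contains linearly many four-taxon clades of a specified generic kind. Maximum likelihood with an unrestricted rate distribution consistently recovers every branch longer than these bounds.

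## 1. INTRODUCTION

Characters evolve at different rates, and an analysis that overlooks this can converge to the wrong tree. Chang [1] showed that four taxa and a class of invariable characters suffice to mislead both distance methods and maximum likelihood. The natural remedy is to estimate the distribution of rates along with the tree. Since any parametric family of distributions may itself be wrong, one would like to leave the distribution unrestricted.

There is a known obstacle. Steel, Székely, and Hendy [2] showed that, for binary characters, different topologies with different rate distributions can induce the same distribution at the leaves. Evans and Warnow [3] found a similar ambiguity in branch lengths. Chang observed that the extent of such limits was unclear, and he asked how far likelihood methods based on general mixtures can succeed. We take up these questions for the model in which each character multiplies all branch lengths by its own rate.

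Positive results are known under restrictions. The rates may be assumed to be gamma distributed, with or without invariable characters [4,5], or the number of classes may be limited [6]. A few special substitution models have linear invariants that reveal the topology under any mixture [7,8]. The work closest to ours is that of Mossel and Roch [9], who showed that large trees can be reconstructed under a nonparametric rate distribution. They work within a class of models in which every branch length lies in a fixed interval of positive numbers and the mass of rates near zero is restricted. This leaves open how short a branch can be detected, and whether a model outside the class can fit equally well.

We show that the ambiguity is doubly exponentially small. Assume that the true branch lengths are bounded, and that the terminal lengths are generic and bounded away from zero. The internal branches may be arbitrarily short. For symmetric binary characters and large $n$, any competing model that fits the data has, after rescaling, the correct split lengths to within
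$$\exp\left(-2^{\,n-C\log^2 n}\right)$$
(Theorem 3.6). Conversely, when the true rates have a density bounded below on some interval, as gamma rates do, every tree within $\exp(-Cn2^n)$ of the truth fits exactly (Theorem 4.2). In this setting, then, about $\log_2\log(1/\varepsilon)$ taxa are necessary and sufficient to identify a branch of length $\varepsilon$.

Theorem 5.1 gives a doubly exponential bound for the topology under any reversible model with positive substitution rates, even when the rate matrix is unknown. It requires the true tree to contain many four-taxon clades of a certain kind, as random trees typically do. Section 6 deduces the consistency of unrestricted maximum likelihood. Unlike [9], we need genericity, and we give no bounds on sequence length.

## 2. TREES, MARKOV MODELS, AND RATE HETEROGENEITY

A tree $T$ is unrooted and binary, with $n$ labeled leaves. Branch lengths are nonnegative, so stars are included. Each branch divides the taxa into a split $A|A^c$. We write $t_A$ for its length, put $t_A=0$ for splits not in the tree, and write $d(a,b)$ for the distance between two taxa.

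Let $Q$ be an irreducible reversible rate matrix and $\mu$ a probability distribution on $[0,\infty)$. A character first draws a rate $r$ from $\mu$. It then evolves as a stationary Markov process with transition matrix $\exp(rt_AQ)$ on each branch. Let $P$ be the resulting distribution of the leaf states $(X_a)$, and let
$$L(s)=\int e^{-rs}\,\mu(dr).$$
Unless all characters are invariable, $L$ is strictly decreasing, $-L'$ is log-convex, and $|L'(s)|\le 1/s$.

We compare a true model with a *competitor*. The parameters of the competitor carry tildes, and its Laplace transform is called $M$. We put $\|t-\tilde t\|=\max_A|t_A-\tilde t_A|$. To *rescale* a model is to multiply its lengths and divide its rates by the same positive number, which leaves its distribution unchanged.

Fix $0<f<g$. Throughout, the true model satisfies
$$\mu\ne\delta_0,\qquad\text{all lengths are at most } g,\qquad\text{all terminal lengths are at least } f. \tag{2.1}$$
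No such condition is placed on the competitor. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on $f$, $g$, $\mu$, and $Q$, and $n$ is assumed large in terms of these.

In Sections 3 and 4 we use the symmetric binary model of Cavender [10]. The states are $\pm1$, and the correlation across a branch is $e^{-rt_A}$. The sets of taxa of even size form a group under symmetric difference $\oplus$. A *sign function* is a homomorphism from this group to $\{\pm1\}$. Distinct splits give distinct nonconstant sign functions $\chi_A(S)=(-1)^{|S\cap A|}$.

The *path system* of an even set $S$ consists of the branches with $\chi_A(S)=-1$. For a pair of taxa it is the path joining them. Its length is
$$\ell(S)=\tfrac12\sum_A t_A\,\bigl(1-\chi_A(S)\bigr). \tag{2.2}$$
The standard Hadamard formula [2,11] states that $E\prod_{a\in S}X_a=L(\ell(S))$, while odd moments vanish. Hence two models have the same distribution exactly when
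$$M(\tilde\ell(S))=L(\ell(S))\quad\text{for every even } S. \tag{2.3}$$

We call a tree *generic* if it satisfies two conditions.

**(G1)** The $2^{n-1}$ numbers $\ell(S)$ differ pairwise by at least $16^{-n}$.

**(G2)** If $x$ and $x'$ are the distances within two disjoint pairs of taxa, then $|jx/(x+x')-p|\ge 4^{-n}j^{-2}$ for all integers $j\ge1$ and $p$.

*LEMMA 2.1*

*Fix the topology and the internal lengths. Let the terminal lengths be independent, with uniformly bounded densities on $[f,g]$. Then for large $n$ the tree is generic with probability at least $1-2^{-n}$.*

*Proof.* Each difference $\ell(S)-\ell(S')$ contains some terminal length with coefficient $\pm1$. Thus (G1) fails with probability $O(4^{-n})$. The ratio $x/(x+x')$ has derivative at least $c/n^2$ in one terminal length, so its density is $O(n^2)$. The ratios excluded by (G2) form a set of measure $O(4^{-n})$. Summing over pairs, (G2) fails with probability $O(n^64^{-n})$. ■

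## 3. WHAT BINARY CHARACTERS DETERMINE

The idea is as follows. By (2.3), the function $h=M^{-1}\circ L$ converts true lengths into the competitor's lengths. Lengths add over disjoint paths in both trees, so certain second differences of $h$ vanish at nearly $2^n$ points. A bounded analytic function with that many zeros is extremely small, and this forces $h$ to be almost linear. The main difficulty is to control the analytic continuation of $h$ when nothing is known about $M$.

Call a quantity *negligible* if its absolute value is at most $\exp(-2^{\,n-C\log^2n})$ for some constant $C$. It remains negligible when multiplied by $e^{Cn}$ or raised to the power $c/n$.

### 3.1. *PRELIMINARIES*

*LEMMA 3.1*

*Let $B_0=16000$. For any two trees $T$ and $\tilde T$ on $n$ taxa, with $n$ large, there are at least $n/B_0$ pairs of taxa whose paths in $T$ are disjoint and have at most $B_0$ branches each. They can be chosen so that three of them also have disjoint paths in $\tilde T$.*

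*Proof.* Suppose some leaves of a binary tree are marked, and let $b\ge1$. Root the tree at a leaf, and repeatedly detach a lowest subtree containing at least $b$ marked leaves. This partitions the vertices into connected pieces with at most $2b$ marked leaves each. All pieces but at most one have at least $b$.

Apply this to $T$ with all leaves marked and $b=1000$. At least $n/4000$ pieces have 1000 or more leaves. Since $T$ has fewer than $2n$ vertices, at least half of these pieces have at most $B_0$ vertices. Reserve one such piece, and take a pair of taxa from each of the others.

Now mark only 1000 leaves, all in the reserved piece, and partition both trees with $b=100$. Each tree has at most 11 pieces. Choose three pairs in turn, each lying in one unused piece of $T$ and in one unused piece of $\tilde T$. This is possible because the used pieces contain at most 800 marked leaves, which leaves at least 200 leaves among at most 121 intersections. ■

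*LEMMA 3.2*

*There is a number $R=C\log^2n$ with the following property. Let $F$ be a linear combination of at most $4n$ sign functions, and let $S_0$ be an even set. If $|F(S)|\le\eta$ whenever $|\ell(S)-\ell(S_0)|\le R$, then every coefficient of $F$ has absolute value at most $e^R\eta$.*

*Proof.* Root $T$ on a branch. Every vertex has a descendant leaf within $\log_2n$ steps, found by always moving to the smaller subtree (compare [12]). At each internal vertex, pair the leaves assigned in this way to its two children. These pairs connect all the taxa, so they generate the group of even sets. Adding one generator changes $\ell$ by at most $g(2\log_2n+2)$.

We claim that if $F$ has at most $2^j$ terms, and $|F|\le\eta$ within $j$ generator steps of $S_0$, then its coefficients are at most $2^{j^2}\eta$. This is clear for $j=0$.

For a generator $\gamma$, the two functions $\frac12[F(S)\pm F(S\oplus\gamma)]$ divide the terms of $F$ according to their sign at $\gamma$. Both are bounded by $\eta$ within $j-1$ steps of $S_0$. Choose one with at most $2^{j-1}$ terms. By induction its coefficients are at most $2^{(j-1)^2}\eta$.

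Do this for every generator. A sign function is determined by its values on the generators, so at most one term is never chosen. Evaluating $F$ at $S_0$ bounds its coefficient by $2^j2^{(j-1)^2}\eta\le2^{j^2}\eta$. This proves the claim, and we take $j=\lceil\log_24n\rceil$. ■

*LEMMA 3.3*

*Let $0<x,x'\le C$ satisfy the inequality in (G2) with $8^{-n}$ in place of $4^{-n}$. Let $G$ be $C$-Lipschitz on an interval of length $x+x'$. If all increments of $G$ over steps of size $x$ or $x'$ are negligible, then so is the oscillation of $G$.*

*Proof.* Let $\eta>0$ be a negligible bound on the increments. Put $J=\lfloor\eta^{-1/2}\rfloor$ and $\omega=x/(x+x')$. Dirichlet's theorem gives coprime $p$ and $j\le J$ with $|j\omega-p|\le1/J$. The hypothesis then gives $j^2\ge8^{-n}J$.

Rotation by $x$ modulo $x+x'$ moves each point by $+x$ or $-x'$. The first $j$ points of an orbit come within $3(x+x')/j$ of every point of the interval. The oscillation is therefore at most $2J\eta+C/j$, which is negligible. ■

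*LEMMA 3.4*

*Let $D$ be analytic with $|D|\le2$ on $\operatorname{Re}z>0$, and suppose $|D|\le\eta\le1$ on $[a,2a]$. Then $|D(s)|\le2\eta^{ca/s}$ for all $s\ge a$, where $c$ is an absolute constant.*

*Proof.* Take $a=1$. Let $\omega$ be the harmonic measure of $[1,2]$ in the half-plane slit along that segment. The two-constants theorem [13] gives $|D(s)|\le2\eta^{\omega(s)}$. The function $\omega$ is bounded below on $[1,3]$. For $s\ge3$, Harnack's inequality in $\operatorname{Re}z>2$ gives $\omega(s)\ge\omega(3)/(s-2)$. ■

### 3.2. *RIGIDITY*

We state the main estimate with the uniformity needed in Section 5.

*PROPOSITION 3.5*

*Suppose that the numbers $\ell(S)$ are distinct, that (G2) holds with $8^{-n}$ in place of $4^{-n}$, and that $\mu([1/K,K])\ge e^{-Kn}$. Then there is a $\delta>0$, depending on the true model, with the following property. Any competitor satisfying*
$$|M(\tilde\ell(S))-L(\ell(S))|\le\delta\quad\text{for all even }S$$
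*can be rescaled to give taxon 1 its true terminal length, and then*
$$\|t-\tilde t\|\qquad\text{and}\qquad\max_{2gn\le s\le4gn}|L(s)-M(s)|$$
*are negligible. The constant in "negligible" and the required size of $n$ depend only on $f$, $g$, and $K$.*

*Proof.* We first reduce to the case of exact equality. Take a sequence of competitors with $\delta\to0$, scaled so that the longest branch has length 1. Along a subsequence the topology is constant, the lengths converge, and the rate distributions converge weakly on $[0,\infty]$. The transforms then converge locally uniformly on $(0,\infty)$ to the transform $M$ of a measure of mass at most 1.

In the limit, (2.3) holds whenever $\tilde\ell(S)>0$. Suppose $\tilde\ell(S_1)=0$ for some nonempty $S_1$. For any $S$ with $\tilde\ell(S)>0$ we would have $\tilde\ell(S\oplus S_1)=\tilde\ell(S)$, and hence $\ell(S\oplus S_1)=\ell(S)$. This is excluded, so (2.3) holds for all nonempty $S$. It suffices to prove the conclusions for such limits, since they then hold, with the bounds doubled, far along the subsequence.

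The transform $M$ is nonconstant and hence strictly decreasing. Thus $h=M^{-1}\circ L$ is defined and increasing between the smallest and largest positive values of $\ell$. Writing $\psi=-L'$ and $\tilde\psi=-M'$, we have
$$h(\ell(S))=\tilde\ell(S),\qquad h'(s)=\psi(s)/\tilde\psi(h(s)).$$
The assumption on $\mu$, the bound $\psi(1)\le1$, and log-convexity give
$$e^{-Cn}\le\psi(s)\le1,\qquad|(\log\psi)'(s)|\le C\qquad(fn/4\le s\le5gn). \tag{3.1}$$

*Step 1: many lengths in every short interval.* Let $R$ be as in Lemma 3.2, and put $B=\max(B_0g,1)$. From Lemma 3.1 take the three special pairs, with true distances $x_1,x_2,x_3$, and $\lceil5R/f\rceil$ further pairs. All these distances lie in $[2f,B]$.

Requiring a path system to avoid all the chosen paths in $T$ imposes $O(R)$ linear conditions modulo 2. So $2^{\,n-O(R)}$ even sets satisfy this requirement. At most $2^{0.9n}$ sets have fewer than $n/4$ members, and the others have lengths in $[fn/4,2gn]$. Hence
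$$N\ge2^{\,n-C\log^2n}$$
of them have lengths in one interval $[s_0,s_0+1]$, where $s_0\ge fn/4$ is the least of these lengths.

Adding the further pairs one at a time translates these $N$ lengths by steps between $2f$ and $B$. Therefore every interval of length $2B$ in $[s_0,s_0+10R]$ contains $N$ distinct lengths of path systems that avoid the three special paths.

*Step 2: an interval on which $h$ continues analytically.* Let $\tau$ be the competitor's greatest branch length. Apply Lemma 3.2 to $\tilde\ell-h(s_0)$, choosing $\ell(S_0)\in[s_0+R,s_0+2R]$. By (2.2),
$$\tau/2\le e^R\,[h(s_0+3R)-h(s_0)].$$
So $h'\ge\tau e^{-2R}$ somewhere in $[s_0,s_0+3R]$. Since $0<h\le2n\tau$, we also have $h'\le\tau e^R$ somewhere in $[s_0+4R,s_0+5R]$.

By (3.1), the decreasing function $\log\tilde\psi(h)=\log\psi-\log h'$ therefore falls by at most $CR$ across $[s_0+3R,s_0+4R]$. Choose a subinterval $[u-1,u+6B]$ on which it falls by at most $C$. Rescale the competitor so that $h'(u)=1$. Then $c\le h'\le C$ on this subinterval. Log-convexity now gives $|(\log\tilde\psi)'(y)|\le C$ for $y\ge h(u-\frac12)$.

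Let $s\in[u,u+6B]$ and $y=h(s)$. Recall that $|e^{w}-1|\le e^{|w|}-1$. For a small constant $\rho$ and complex $w$ with $|w-y|\le\rho$, it follows that
$$|\tilde\psi(w)-\tilde\psi(y)|\le\tilde\psi(y-\rho)-\tilde\psi(y)\le\tfrac12\tilde\psi(y).$$
Thus $M$ is injective on this disc. By Rouché's theorem, its image contains the open disc of radius $\rho\tilde\psi(y)/2$ about $M(y)$. The same estimate for $\psi$ gives
$$|L(z)-L(s)|\le2\psi(s)|z-s|\le C\tilde\psi(y)|z-s|\qquad(|z-s|\le\rho).$$
So $h$ extends analytically to a disc of constant radius about $s$, with $|h(z)-h(s)|\le\rho$. These extensions agree where they overlap.

*Step 3: $h$ is nearly affine on this interval.* For distinct $i,j\in\{1,2,3\}$, put
$$F_{ij}(s)=h(s+x_i+x_j)-h(s+x_i)-h(s+x_j)+h(s).$$
This function is analytic and bounded by $C$ on a neighborhood of constant width of $[u,u+4B]$.

Suppose the path system of $S$ avoids the special paths in $T$. Then $F_{ij}(\ell(S))$ is the second difference of $\tilde\ell$ at $S$ under addition of pairs $i$ and $j$. It is zero, because no branch of $\tilde T$ lies on both of their paths. By Step 1, $F_{ij}$ has at least $N$ zeros in $[u,u+4B]$.

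Map the neighborhood conformally onto the unit disc and divide by the Blaschke factors of these zeros. On the image of the segment, each factor has modulus at most a constant $\theta<1$. Hence $|F_{ij}|\le C\theta^N$ on $[u,u+4B]$, which is negligible.

Apply Lemma 3.3 to $h(s+x_1)-h(s)$ with steps $x_2,x_3$, and to $h(s+x_2)-h(s)$ with steps $x_1,x_3$. Up to negligible errors, these two functions are constants $y_1$ and $y_2$ on $[u,u+4B]$. The identity
$$\int_u^{u+x_2}[h(s+x_1)-h(s)]\,ds=\int_u^{u+x_1}[h(s+x_2)-h(s)]\,ds$$
shows that $y_1/x_1-y_2/x_2$ is negligible. Rescale by a bounded factor so that $y_1=x_1$, and apply Lemma 3.3 to $h(s)-s$ with steps $x_1,x_2$. We obtain a number $\beta$ and a negligible $\eta$ such that
$$|h(s)-s-\beta|\le\eta\qquad(u\le s\le u+4f).$$

*Step 4: extension to the right.* The function $D(z)=L(z)-M(z+\beta)$ is analytic and bounded by 2 on $\operatorname{Re}z>u+f$. For $s\in[u+2f,u+3f]$ we have $h(s-\eta)\le s+\beta\le h(s+\eta)$. Thus $M(s+\beta)$ lies between $L(s+\eta)$ and $L(s-\eta)$, and $|D(s)|\le\eta$. By Lemma 3.4, $D$ is negligible on $[u+2f,4gn]$.

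Since $\psi\ge e^{-Cn}$, there is a negligible $\eta_1$ such that
$$M(s+\eta_1+\beta)<L(s)<M(s-\eta_1+\beta)$$
for $s\in[s_0+5R,s_0+10R]$. That is, $|h(s)-s-\beta|<\eta_1$ on this interval.

*Step 5: the branch lengths.* Apply Lemma 3.2 to $\tilde\ell-\ell-\beta$, choosing $\ell(S_0)\in[s_0+6R,s_0+7R]$. All its coefficients are negligible. The coefficient of $\chi_A$ is $(t_A-\tilde t_A)/2$, and the value at the empty set is $-\beta$. So $\|t-\tilde t\|$ and $\beta$ are negligible.

A last rescaling, by a factor negligibly different from 1, matches the terminal length of taxon 1. Because $|M'(y)|\le1/y$, this rescaling and the removal of $\beta$ change $M$ negligibly on $[2gn,4gn]$. The bound on $L-M$ now follows from Step 4. ■

Any fixed $\mu\ne\delta_0$ satisfies the hypothesis for some $K$. By (2.3), we have proved the following.

*THEOREM 3.6*

*Let the true model be a symmetric binary model satisfying (2.1), on a generic tree with $n$ large. There is a neighborhood of $P$ such that every symmetric binary competitor whose distribution lies in that neighborhood satisfies, after rescaling,*
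$$\|t-\tilde t\|\le\varepsilon_n:=\exp\left(-2^{\,n-C\log^2n}\right).$$
*In particular, the competitor contains every true split longer than $\varepsilon_n$, and it has no false split longer than $\varepsilon_n$.*

The theorem also applies to the Jukes–Cantor and Kimura models. They become symmetric binary models when nucleotides are recoded as purines and pyrimidines.

## 4. EXAMPLES OF NONIDENTIFIABILITY

The examples in [2,3] adjust a rate distribution so that its transform takes prescribed values at finitely many points. We need a quantitative form of that idea. In this section we assume that
$$\mu\text{ dominates a positive multiple of Lebesgue measure on some interval }[a,b]. \tag{4.1}$$
Gamma and lognormal distributions qualify, with or without invariable characters.

*LEMMA 4.1*

*Let $N\ge2$, and let $0=s_1<\dots<s_N\le\Lambda$ have gaps at least $\Delta$, where $\Delta\le1$. Suppose that $v_1=0$ and $|v_j|\le e^{-2b\Lambda}(c\Delta/N)^{3N}$ for all $j$. Then some rate distribution has $M(s_j)=L(s_j)+v_j$ for all $j$.*

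*Proof.* Divide $[a,b]$ into $N$ intervals of length $\tau=(b-a)/N$. Add to $\mu$ signed masses $w_0,\dots,w_{N-1}$, each spread uniformly over one interval. The transform changes by
$$U(s)\sum_iw_ie^{-i\tau s},\qquad\text{where } U(s)=\frac1\tau\int_a^{a+\tau}e^{-rs}\,dr\ge e^{-bs}.$$
The points $e^{-\tau s_j}$ lie in $(0,1]$ and are separated by at least $\tau\Delta e^{-\tau\Lambda}$. Lagrange interpolation therefore produces the required changes with
$$|w_i|\le Ne^{2b\Lambda}\,(C/\tau\Delta)^N\max_j|v_j|.$$
For small $c$, (4.1) ensures that the new measure is nonnegative. It has mass 1 because $v_1=0$. ■

*THEOREM 4.2*

*Let the true model be a symmetric binary model satisfying (2.1) and (4.1), on a generic tree. For every tree with $\|t-\tilde t\|\le\exp(-Cn2^n)$, there is a rate distribution under which that tree has distribution exactly $P$.*

*Proof.* We have $|\ell(S)-\tilde\ell(S)|\le4n\|t-\tilde t\|$. By (G1), the numbers $\tilde\ell(S)$ are separated by at least $16^{-n}/2$. Also $|L(\ell(S))-L(\tilde\ell(S))|\le4n\|t-\tilde t\|/f$. Lemma 4.1, with $N=2^{n-1}$ and $\Lambda=3gn$, gives (2.3). ■

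In particular, an internal branch shorter than $\exp(-Cn2^n)$ can be replaced by either conflicting resolution without changing the distribution of the data.

Some genericity is necessary in Theorem 3.6. Take a star with terminal lengths $1.2,\,1.4,\,1,\dots,1$. Then $\ell$ takes at most $4n$ values, separated by at least $0.2$. Insert a branch of length $\varepsilon$ that makes the first two taxa a cherry. The resulting change in $\ell(S)$ depends only on the value of $\ell(S)$. Lemma 4.1 therefore conceals this branch even for $\varepsilon=\exp(-Cn\log n)$.

## 5. REVERSIBLE MODELS

For a general rate matrix, the moments at the leaves are no longer single values of $L$. Suitable small clades restore this structure. We use many close taxa to gain access to the rate of a character, as Mossel and Roch [9] do, but we rely on exact identities rather than on estimates of that rate.

A *gauge* is a four-taxon clade $(((a,b),c),d)$ of the true tree such that
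$$t_a-t_b\ge f,\qquad t_{abc}\ge f,\qquad|t_a-t_c|<t_{ab},\qquad|t_c-t_d|<t_{abc}. \tag{5.1}$$
A family of $k$ disjoint gauges is *generic* if the star with the $k$ terminal lengths $x_i=t_{a_i}-t_{b_i}$ is generic.

Such families are common. In a Yule tree, the number of clades of this shape has mean and variance proportional to $n$ [14]. Suppose the lengths are independent and uniform on an interval of positive numbers, and take $f$ small. Each such clade then satisfies (5.1) independently with a fixed positive probability. By Lemma 2.1, there is a generic family of $k\ge cn$ gauges with probability tending to 1. The internal branches outside the gauges may afterward be shortened at will.

*THEOREM 5.1*

*Let $Q$ be reversible with positive off-diagonal entries. Let the true model satisfy (2.1), with $n$ large, and suppose it has a generic family of $k\ge3\log_2n$ gauges. There is a neighborhood of $P$ such that every competitor whose distribution lies in that neighborhood contains every true split longer than $\exp(-2^{k/3})$. The competitor may have any irreducible reversible rate matrix.*

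*Proof.* Suppose that a sequence of competitors has distributions converging to $P$, and that all of them have one topology $\tilde T$, which lacks the split of a true branch $e$. It suffices to show that $t_e\le\exp(-2^{k/3})$. Statements about the competitor refer to all sufficiently late members of the sequence. Let $q$ be the number of states.

*Step 1: the competitor has the same small clades.* Choose an eigenfunction $\tilde\varphi$ of $\tilde Q$ with mean zero and $\max|\tilde\varphi|=1$. Pass to a subsequence along which $\tilde\varphi\to\varphi$. Each $\tilde\varphi$ is an eigenfunction of the competitor's transition matrix between two fixed taxa. Hence $\varphi$ is an eigenfunction of the corresponding true matrix. That matrix has the same eigenspaces as $Q$, since $L$ is strictly decreasing. So $\varphi$ is an eigenfunction of $Q$ with mean zero.

By absorbing factors into the rates, we may take both eigenvalues to be $-1$. Only finitely many factors can occur for the true model, so the constants remain uniform. Fix $K$ with $\mu([1/K,K])>0$.

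The correlation of $\varphi(X_a)$ and $\varphi(X_b)$ is $L(d(a,b))$, and similarly for the competitor. Thus
$$M(\tilde d(a,b))\to L(d(a,b)), \tag{5.2}$$
and strict inequalities between true distances also hold between the competitor's distances.

Consider a gauge and a taxon $v\notin\{a,b,c\}$. By (5.1), $d(a,b)<d(c,b)$ and $d(c,v)<d(a,v)$. Therefore
$$\tilde d(a,b)+\tilde d(c,v)<\tilde d(c,b)+\tilde d(a,v).$$
By the four-point condition, $\tilde T$ displays $ab|cv$. This holds for every such $v$, so $\{a,b\}$ is a cherry of $\tilde T$. In the same way, the last inequality in (5.1) shows that $\tilde T$ displays $bc|dv$ for every $v$ outside the gauge. So $\{a,b,c\}$ is a clade of $\tilde T$. Finally, $y_i=\tilde t_{a_i}-\tilde t_{b_i}$ is positive, because $d(a_i,c_i)>d(b_i,c_i)$.

*Step 2: reduction to a star.* Some split of $\tilde T$ conflicts with $e$. So there are four taxa such that $T$ displays $12|34$, with $e$ on the central path, while $\tilde T$ displays $13|24$. Discard the at most four gauges containing these taxa. For each pattern $z$ on the four taxa, define
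$$W_z(r)=E\Bigl[\mathbf 1\{(X_1,\dots,X_4)=z\}\prod_i\varphi(X_{b_i})\varphi(X_{c_i})\Bigm|r\Bigr],\qquad W=\sum_zW_z.$$
Define $\tilde W_z$ and $\tilde W$ in the same way for the competitor, using $\tilde\varphi$.

Given the state $U_i$ at the root of the clade $\{a_i,b_i,c_i\}$, the $i$th factor has expectation
$$e^{-rd(b_i,c_i)}\varphi(U_i)^2\ge0. \tag{5.3}$$
By Step 1, the corresponding formula holds for the competitor. Thus $W_z$ and $\tilde W_z$ take values in $[0,1]$. For $r\in[1/K,K]$, averaging (5.3) across the branch of length $t_{abc}\ge f$ gives a function with values in $[c,1]$. Hence $W_z(r)\ge e^{-Ck}$ for these $r$.

Replacing $b_i$ by $a_i$ for all $i$ in a set $S$ multiplies $W_z$ by $\exp(-r\sum_Sx_i)$. It multiplies $\tilde W_z$ by $\exp(-r\sum_Sy_i)$. After integration over $r$, these are moments of the leaf distributions, so they agree in the limit.

We may therefore apply Proposition 3.5 to the stars with lengths $(x_i)$ and $(y_i)$, using the normalized measures $W_z\,d\mu$ and $\tilde W_z\,d\tilde\mu$. Rescale the competitor so that $y_i=x_i$ for the first remaining gauge. Then every $y_i\le2g$. Together with Lemma 3.4, the proposition gives
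$$\Bigl|\int e^{-rs}W_z\,d\mu-\int e^{-rs}\tilde W_z\,d\tilde\mu\Bigr|\le2\exp\left(-2^{\,k-C\log^2k}/s\right)\qquad(s\ge2gk). \tag{5.4}$$

*Step 3: agreement at a single rate.* Put $p=\lceil2^{2k/5}\rceil$ and $w(r)=e^{-2gkr}(1-e^{-r})^p$. We claim that
$$\Bigl|\int e^{-r\sigma}wW_z\,d\mu-\int e^{-r\sigma}w\tilde W_z\,d\tilde\mu\Bigr|\le k^{-p}\qquad\text{for all }\sigma\ge0. \tag{5.5}$$
If $\sigma\ge kp$, both integrals lie between 0 and $\sup_rr^pe^{-r\sigma}\le k^{-p}$. If $\sigma<kp$, expand $(1-e^{-r})^p$ and use (5.4). The resulting bound is $2^{p+1}\exp(-2^{3k/5-o(k)})$, which is less than $k^{-p}$.

Expand the transition matrices spectrally. Since the stationary distributions converge, each $W_z$ and $\tilde W_z$ is a combination of functions $e^{-r\sigma}$, $\sigma\ge0$, whose coefficients have absolute sum at most $e^{Cn}$. So (5.5) remains valid, with an extra factor $e^{Cn}$, when $e^{-r\sigma}$ is replaced by a product of boundedly many of these functions.

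Put $H_z=W_z\tilde W-\tilde W_zW$. Then
$$\int wH_z^2\,d\mu=\int w\,(H_z\tilde W)\,W_z\,d\mu-\int w\,(H_z\tilde W_z)\,W\,d\mu.$$
Both integrals on the right are within $e^{Cn}k^{-p}$ of the same number, $\int wH_z\tilde W\tilde W_z\,d\tilde\mu$. Now sum over $z$. Since $n\le2^{k/3}\le p$, and $w\ge e^{-Cp}$ on $[1/K,K]$, there is an $r\in[1/K,K]$ with
$$|H_z(r)|\le e^{-p}\quad\text{for all }z. \tag{5.6}$$

We also need a lower bound on $\tilde W(r)$. By (5.2),
$$c\le M(\tilde d(b_i,c_i))-M(\tilde d(b_i,c_i)+y_i)\le y_i/\tilde d(b_i,c_i),$$
so $\tilde d(b_i,c_i)\le C$. In a reversible continuous-time chain, each diagonal transition probability is at least the stationary probability of that state. Hence, with probability at least $e^{-Cn}$, all vertices of $\tilde T$ are in one state at which $|\tilde\varphi|=1$. By (5.3), $\tilde W(r)\ge e^{-Cn}$.

Dividing (5.6) by $\tilde W(r)$, we find that the array $(W_z(r))$ is within $e^{Cn-p}$ of a multiple of $(\tilde W_z(r))$.

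*Step 4: comparison of ranks.* As in [15], arrange each array as a $q^2\times q^2$ matrix, with rows $(z_1,z_3)$ and columns $(z_2,z_4)$. The competitor's matrix has rank at most $q$, because a branch of $\tilde T$ separates $13$ from $24$. The determinant of the true matrix therefore has absolute value at most $e^{Cn-p}$.

To bound this determinant from below, sum out everything off the subtree of $T$ spanned by the four taxa. This leaves a diagonal factor at each vertex. Its entries lie in $[c^j,1]$, where $j$ is the number of gauges hanging from that vertex. The true matrix is then
$$(B_1\otimes B_3)^{\mathsf T}\,V\,(B_2\otimes B_4).$$
Here $B_i$ is the product of the transition matrices and diagonal factors along the arm leading to taxon $i$, so $|\det B_i|\ge e^{-Cn}$. The matrix $V$ is diagonal. Its entries are the weights of the pairs of states at the two ends of the central path, and each is at least $e^{-Cn}\min(t_e,1)$. Hence
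$$\min(t_e,1)^{q^2}\le e^{Cn-p}.$$
Since $n\le2^{k/3}$ and $p\ge2^{2k/5}$, this gives $t_e\le\exp(-2^{k/3})$. ■

For $k\ge cn$, the doubly exponential form of this bound cannot be improved in general. Some hypothesis on $Q$ is needed for such a statement, in view of the linear invariants of [7,8].

*PROPOSITION 5.2*

*Let $Q$ be reversible with distinct eigenvalues $-\lambda_0=0,-\lambda_1,\dots,-\lambda_{q-1}$. Suppose that every product of three or four nonconstant eigenfunctions has nonzero mean. Assume (2.1) and (4.1). Fix an internal branch $e$, and let the other lengths be independent with uniformly bounded densities. With probability at least $1-2^{-n}$, the following holds: whenever $t_e\le\exp(-Cnq^{2n})$, the distribution $P$ is also produced by the tree with $e$ contracted, under a suitable rate distribution.*

*Proof.* Let $\varphi_0=1,\varphi_1,\dots,\varphi_{q-1}$ be orthonormal eigenfunctions. The moments $E\prod_a\varphi_{i(a)}(X_a)$ determine the distribution. On the contracted tree, each moment equals
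$$\sum_m\kappa(m)\,L\Bigl(\sum_A\lambda_{m(A)}t_A\Bigr).$$
Here $m$ runs over the labelings of the branches that agree with $i$ on the terminal branches. The coefficient $\kappa(m)$ is a product with one factor for each internal vertex, namely the mean of the product of the eigenfunctions that meet there. As in Lemma 2.1, with the stated probability the arguments of $L$ for distinct $m$ are separated by $(4q^4)^{-n}$.

If $i$ has no nonzero label, the moment is 1. If it has exactly one, or exactly two unequal ones, the moment is 0 on every tree. In all other cases some $m$ has $\kappa(m)\ne0$. To find one, use the label 0 off the subtree spanned by the nonzero leaves, and a constant nonzero label along each unbranched path of that subtree. For this labeling, $|\kappa(m)|\ge e^{-Cn}$.

Contracting $e$ changes each moment by at most $e^{Cn}t_e$. We can undo the change by altering $L$ at the one argument just chosen for that moment, leaving all other arguments fixed. Lemma 4.1, with $N\le q^{2n}$, makes these alterations simultaneously. ■

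## 6. MAXIMUM LIKELIHOOD

Suppose that $m$ independent characters are drawn from $P$. Consider maximizing the likelihood over all topologies, all branch lengths, and all rate distributions. In the setting of Section 5, maximize also over all irreducible reversible rate matrices. To avoid questions of attainment, call any fitted model whose likelihood is at least that of the true model an *unrestricted likelihood estimate*.

*THEOREM 6.1*

*With probability 1, for all sufficiently large $m$, every unrestricted likelihood estimate has the following properties.*

*(a) Under the assumptions of Theorem 3.6, its split lengths are within $\varepsilon_n$ of the true ones after rescaling.*

*(b) Under the assumptions of Theorem 5.1, it contains every true split longer than $\exp(-2^{k/3})$.*

*In either case, if all internal branches exceed the stated bound, the estimated topology is consistent.*

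*Proof.* Let $P_m$ be the empirical distribution and $\hat P_m$ the fitted one. The likelihood condition says that
$$\mathrm{KL}(P_m\,\|\,\hat P_m)\le\mathrm{KL}(P_m\,\|\,P).$$
The right side tends to zero with probability 1. By Pinsker's inequality, every such $\hat P_m$ eventually lies in the neighborhood of $P$ supplied by Theorem 3.6 or Theorem 5.1. ■

Theorem 4.2 shows that, for binary characters, no method can give such a guarantee with $\varepsilon_n$ replaced by $\exp(-Cn2^n)$.

## 7. DISCUSSION

Exchanging one rate distribution for another bends the scale on which lengths are measured. In the examples of [1], the bending is a concave distortion of distances, and it is enough to outweigh a short internal branch. In the examples of [2], the bending is chosen to satisfy every constraint imposed by the data. For binary characters on a generic tree, each added taxon doubles the number of these constraints, and analyticity makes the remaining freedom exponentially small in that number. Thus the nonidentifiability found in [2] persists on large trees, but only at the scale $\exp(-2^{\,n+o(n)})$.

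Several limitations should be kept in mind. Our constants are large, so the proofs say nothing about any particular small number of taxa. The neighborhoods in Theorems 3.6 and 5.1 come from compactness and give no sequence-length bound. For general reversible models, we have not treated trees with few gauges, such as caterpillars, or found the best constant in the upper exponent. Genericity also excludes trees with a molecular clock, although their topology is already determined by the ordering of pairwise distances [2].

Finally, the argument depends on each character having a single rate. When characters may have unrelated sets of branch lengths, even a long internal branch of a quartet can be imitated by a mixture on the star [16]. Determining the limit of resolution for models between these two forms of heterogeneity remains a problem for further work.

REFERENCES

1. J. T. Chang, Inconsistency of evolutionary tree topology reconstruction methods when substitution rates vary across characters, *Math. Biosci.* 134:189–215 (1996).
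2. M. A. Steel, L. A. Székely, and M. D. Hendy, Reconstructing trees when sequence sites evolve at variable rates, *J. Comput. Biol.* 1:153–163 (1994).
3. S. N. Evans and T. Warnow, Unidentifiable divergence times in rates-across-sites models, *IEEE/ACM Trans. Comput. Biol. Bioinform.* 1:130–134 (2004).
4. E. S. Allman, C. Ané, and J. A. Rhodes, Identifiability of a Markovian model of molecular evolution with gamma-distributed rates, *Adv. Appl. Probab.* 40:229–249 (2008).
5. J. Chai and E. A. Housworth, On Rogers' proof of identifiability for the GTR+Γ+I model, *Syst. Biol.* 60:713–718 (2011).
6. J. A. Rhodes and S. Sullivant, Identifiability of large phylogenetic mixture models, *Bull. Math. Biol.* 74:212–231 (2012).
7. J. A. Lake, A rate-independent technique for analysis of nucleic acid sequences: evolutionary parsimony, *Mol. Biol. Evol.* 4:167–191 (1987).
8. D. Štefankovič and E. Vigoda, Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions, *J. Comput. Biol.* 14:156–189 (2007).
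9. E. Mossel and S. Roch, Identifiability and inference of non-parametric rates-across-sites models on large-scale phylogenies, *J. Math. Biol.* 67:767–797 (2013).
10. J. A. Cavender, Taxonomy with confidence, *Math. Biosci.* 40:271–280 (1978).
11. M. D. Hendy, The relationship between simple evolutionary tree models and observable sequence data, *Syst. Zool.* 38:310–321 (1989).
12. P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Struct. Algorithms* 14:153–184 (1999).
13. T. Ransford, *Potential Theory in the Complex Plane*, Cambridge Univ. Press, Cambridge, 1995.
14. N. A. Rosenberg, The mean and variance of the numbers of $r$-pronged nodes and $r$-caterpillars in Yule-generated genealogical trees, *Ann. Comb.* 10:129–146 (2006).
15. E. S. Allman and J. A. Rhodes, The identifiability of tree topology for phylogenetic models, including covarion and mixture models, *J. Comput. Biol.* 13:1101–1113 (2006).
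16. F. A. Matsen, E. Mossel, and M. Steel, Mixed-up trees: the structure of phylogenetic mixtures, *Bull. Math. Biol.* 70:1115–1139 (2008).
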